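# DIVERGENCE AND CONVERGENCE OF MODIFIED HYBRID STEEPEST-DESCENT METHODS FOR PSEUDOCONTRACTIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

□ *In this paper, we study how far two implicit steepest-descent schemes of Ceng, Ansari, and Yao extend from nonexpansive to continuous pseudocontractive mappings, in reflexive and strictly convex Banach spaces with uniformly Gâteaux differentiable norms. The schemes have a weight $\alpha_n\to0$ and a descent step $h_n$. We assume that $h_n$ decreases to zero and that $1/h_n$ has bounded increments. First, we give one space of this class in which, whenever $\liminf\alpha_n^2/h_n>0$, the iterates for a suitable variational inequality tend to infinity from a dense set of starting points. The pseudocontraction in this example has a unique fixed point, and its Lipschitz constant can be taken arbitrarily close to one. Second, we prove that if $\alpha_n^2/h_n\to0$, then both schemes converge strongly in every space of the class, for every continuous pseudocontraction with a fixed point. Third, we show that no relation between $\alpha_n$ and $h_n$ is needed in $L^p$, $1<p<\infty$.*

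**Keywords** Accretive operators; Counterexample; Modified hybrid steepest-descent method; Pseudocontractive mappings; Variational inequalities.

**AMS Subject Classification** 47J25; 47H06; 47H09; 47J20; 65J15.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, and let $T:X\to X$ have a nonempty fixed point set $C=\mathrm{Fix}(T)$. Let $F:X\to X$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. We are concerned with the problem of finding $u^*\in C$ such that

$$\langle F(u^*),J(u^*-v)\rangle\le0,\quad\forall v\in C.\qquad \mathrm{VI}^*(F,C)$$

For a nonexpansive mapping $T$ on a Hilbert space, this problem is solved by the hybrid steepest-descent method of Yamada [15]. Ceng, Ansari, and Yao [4, Algorithms 4.1 and 4.2] introduced two implicit versions of that method:

$$\begin{cases}y_n=Tx_{n-1}-h_nF(Tx_{n-1}),\\ x_n=\alpha_ny_n+(1-\alpha_n)Tx_n,\quad n\ge1,\end{cases}\tag{1.1}$$

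and

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Ty_n,\\ x_{n+1}=Ty_n-h_nF(Ty_n),\quad n\ge0.\end{cases}\tag{1.2}$$

Here $\alpha_n,h_n\in(0,1]$, and $h_n$ stands for the product $\lambda_n\mu_n$ of [4]. Suppose that $X$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and that $T$ is nonexpansive. By [4, Theorems 4.7 and 4.8], both schemes converge strongly to the solution of $\mathrm{VI}^*(F,C)$ if

$$\alpha_n\to0,\qquad h_n\to0,\qquad\sum_nh_n=\infty.\tag{1.3}$$

For (1.1), the second condition can be omitted.

There are good reasons to expect the same conclusion for every continuous pseudocontractive mapping $T$. Both schemes remain well defined, and the two propositions on which the proofs rest [4, Propositions 4.3 and 4.5] are established for such mappings. Moreover, Song and Chen [12] proved convergence for continuous pseudocontractions of a similar implicit scheme, whose explicit step does not evaluate $T$. The example of Chidume and Mutangadura [5], in which the Mann iteration fails for a Lipschitz pseudocontraction, concerns a fully explicit method.

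The difficulty is the explicit evaluation of $T$ in (1.1) and (1.2). Along a bounded orbit it moves the iterate by $O(\alpha_n)$. Treating this displacement as an error leads to the requirement $\alpha_n=o(h_n)$. We show that (1.3) is not sufficient, and that the right requirement involves $\alpha_n^2$. We use the following condition on the steps:

(H) $h_n\to0$, and there is $K\ge1$ such that $0\le\dfrac1{h_{n+1}}-\dfrac1{h_n}\le K$ for all $n\ge0$.

It implies $\sum_nh_n=\infty$, and it holds for $h_n=(n+1)^{-\sigma}$, $0<\sigma\le1$. No regularity is imposed on $\{\alpha_n\}$.

Section 2 collects the known results that we use. In Section 3, we construct a space of the above class in which, under (H) and $\liminf\alpha_n^2/h_n>0$, each scheme diverges for some pseudocontraction with Lipschitz constant at most $1+\varepsilon$. In Section 4, we prove that (H) and $\alpha_n^2/h_n\to0$ give strong convergence for all continuous pseudocontractions with a fixed point. In particular, for $\alpha_n=(n+1)^{-a}$ and $h_n=(n+1)^{-\sigma}$, with $a>0$ and $0<\sigma\le1$, the theorems of [4] extend to pseudocontractions if and only if $\sigma<2a$. In Section 5, we show that (1.3) alone suffices in $L^p$, $1<p<\infty$.

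## 2. PRELIMINARIES

Let $X$ be a real smooth Banach space. A mapping $A:X\to X$ is accretive if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in X$. In that case

$$\|x-y\|\le\|x-y+s(Ax-Ay)\|,\quad\forall s\ge0.\tag{2.1}$$

A mapping $T$ is pseudocontractive if $I-T$ is accretive. For $\delta,\lambda\in(0,1)$, a mapping $F$ is $\delta$-strongly accretive if

$$\langle Fx-Fy,J(x-y)\rangle\ge\delta\|x-y\|^2,\quad\forall x,y\in X,$$

and $\lambda$-strictly pseudocontractive if

$$\langle(I-F)x-(I-F)y,J(x-y)\rangle\ge\lambda\|(I-F)x-(I-F)y\|^2,\quad\forall x,y\in X.$$

We call $F$ *admissible* if both inequalities hold with $\delta+\lambda>1$. For example, $F=\delta I$ is admissible for every $\delta\in(0,1)$, with any $\lambda\in(1-\delta,1)$.

**Lemma 2.1** (Proposition 2.1 in [4]). *Let $F$ be admissible and put $\tau=1-\sqrt{(1-\delta)/\lambda}\in(0,1)$. For each $t\in(0,1]$, the mapping $I-tF$ is Lipschitzian with constant $1-\tau t$. In particular, $F$ is Lipschitzian with constant $2$.*

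**Lemma 2.2** (Propositions 4.3 and 4.5 in [4]). *Let $X$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $T:X\to X$ be continuous and pseudocontractive with $C=\mathrm{Fix}(T)\ne\emptyset$, and let $F$ be admissible. Then $\mathrm{VI}^*(F,C)$ has a unique solution $u^*$. Every bounded sequence $\{z_n\}$ with $\|z_n-Tz_n\|\to0$ satisfies*

$$\limsup_{n\to\infty}\langle F(u^*),J(u^*-z_n)\rangle\le0.$$

**Lemma 2.3** [14]. *Suppose that $a_n\ge0$ and $a_n\le(1-b_n)a_{n-1}+b_nc_n$ for all large $n$, where $b_n\in[0,1]$, $\sum_nb_n=\infty$, and $\limsup c_n\le0$. Then $a_n\to0$.*

The next lemma follows by applying McShane's extension theorem to each coordinate.

**Lemma 2.4** [11]. *Give $\mathbb R^\nu$ the maximum norm. Every Lipschitzian mapping from a nonempty subset of $\mathbb R^\nu$ into $\mathbb R^\nu$ extends to $\mathbb R^\nu$ with the same Lipschitz constant.*

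Let $T$ be continuous and pseudocontractive, and let $\alpha\in(0,1]$. By [7, Corollary 2], for each $\zeta\in X$ the equation $z=\alpha\zeta+(1-\alpha)Tz$ has exactly one solution $z$. If $z'$ is the solution for $\zeta'$, pseudocontractivity gives

$$\|z-z'\|^2\le\langle\zeta-\zeta',J(z-z')\rangle,\qquad\text{hence}\quad\|z-z'\|\le\|\zeta-\zeta'\|.\tag{2.2}$$

This applies in particular when $z'=\zeta'\in\mathrm{Fix}(T)$.

We treat (1.1) and (1.2) together in the following form.

**Algorithm 2.5.** Given $z_0\in X$ and $\alpha_n,t_n\in(0,1]$, define

$$\begin{cases}\zeta_n=(I-t_nF)Tz_{n-1},\\ z_n=\alpha_n\zeta_n+(1-\alpha_n)Tz_n,\quad n\ge1.\end{cases}\tag{2.3}$$

Scheme (1.1) is the case $(z_n,\zeta_n,t_n)=(x_n,y_n,h_n)$. Scheme (1.2) is the case $(z_n,\zeta_n,t_n)=(y_n,x_n,h_{n-1})$. In the second case $x_0\mapsto z_0$ is a homeomorphism of $X$, with inverse $z_0\mapsto\alpha_0^{-1}(z_0-(1-\alpha_0)Tz_0)$.

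Put $t_0=h_0$ in both cases. If (H) holds, then for $n\ge1$

$$0\le\frac1{t_n}-\frac1{t_{n-1}}\le K,\qquad t_{n-1}\le(1+K)t_n,\qquad h_n\le t_n\le(1+K)h_n.\tag{2.4}$$

With $A=I-T$, the second line of (2.3) reads

$$z_n+r_nAz_n=\zeta_n,\qquad r_n=\frac{1-\alpha_n}{\alpha_n}.\tag{2.5}$$

## 3. DIVERGENCE OF THE MODIFIED HYBRID STEEPEST-DESCENT METHOD

For an integer $k\ge2$, let $E_k$ be $\mathbb R^k$ with the norm $\|x\|_k=(\sum_i|x_i|^k)^{1/k}$. Our example is constructed in

$$X_0=\Big(\bigoplus_{k\ge2}E_k\Big)_{\ell^2}.$$

**Lemma 3.1.** *The space $X_0$ is separable, reflexive, and strictly convex. Its norm is uniformly Gâteaux differentiable, and its normalized duality mapping is weakly sequentially continuous.*

**Proof.** Separability, reflexivity, strict convexity, and smoothness pass to countable $\ell^2$-sums. The duality mapping acts on each block as the duality mapping of $E_k$, which is continuous.

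If $y$ has finitely many nonzero blocks, then $x\mapsto\langle y,J(x)\rangle$ is a continuous function of finitely many coordinates. On bounded sets it is therefore uniformly continuous and weakly continuous. Both properties extend to every $y\in X_0$ by uniform approximation on bounded sets, and they give the last two assertions. □

We shall take $F=\delta I$ and $T=(1-b)^{-1}(S-bI)$, where $S$ is nonexpansive and $b>0$ is small. Put

$$e_n=\delta t_n,\qquad s_n=\frac1{\alpha_n}-b,\qquad p_n=Sz_n,\qquad q_n=Tz_n-z_n.$$

Then $z_n=p_n-(1-b)q_n$ and $Tz_n=p_n+bq_n$. The recursion (2.3) says that $q_n=\alpha_n(Tz_n-(1-e_n)Tz_{n-1})$, which is equivalent to

$$p_n=(1-e_n)(p_{n-1}+bq_{n-1})+s_nq_n,\quad n\ge1.\tag{3.1}$$

This relation is linear. Given $q_0$ and all the $p_n$, it determines all the $q_n$.

We look for a growing solution of (3.1) for which $z_n\mapsto p_n$ is nonexpansive. Each pair of indices will have its own coordinate, which certifies the required inequality for that pair. The additional index $-1$ represents the fixed point $0$.

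Until the end of Proposition 3.3, we assume that $0<b\le\frac12$, that $\alpha_n\in(0,1]$, and that $e_0=e_1,e_2,\dots$ are positive numbers with

$$e_n\le e_{n-1}\le\frac{1-b}{b}\,e_n,\qquad32e_n\le b^2\alpha_n^2,\quad n\ge1.\tag{3.2}$$

Put $\omega_n=4e_n/b$ for $n\ge0$. This sequence is nonincreasing. For $n\ge1$ we have $e_n\le\frac1{32}$, $\omega_n\le b\alpha_n^2/8$, and $s_n\omega_n\le\frac18$. Define $\xi_{-1}=0$, $\xi_0=w_0=1$, and, for $n\ge1$,

$$\xi_n=\frac{(1-e_n)(1+4e_{n-1})}{1-s_n\omega_n}\,\xi_{n-1},\qquad\kappa_n=(1-s_n\omega_n)(1-e_n),\qquad w_n=\kappa_nw_{n-1}.$$

The definition of $\xi_n$ means that $(p_n,q_n)=(\xi_n,\omega_n\xi_n)$ solves (3.1). Finally, put

$$d(n,l)=w_n(\xi_n-\xi_l),\quad n\ge0,\ -1\le l\le n.$$

**Lemma 3.2.** *We have $d(n,-1)\ge\prod_{l=1}^n(1+e_l)$ for $n\ge0$. Moreover, for each pair $-1\le j<i$ there are real sequences $\{P_n\}_{n\ge-1}$ and $\{Q_n\}_{n\ge-1}$, with $P_{-1}=Q_{-1}=0$ and $|Q_0|\le1$, that solve (3.1) for $n\ge1$ and satisfy:*

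(i) *$0\le P_n-P_l\le d(n,l)$ whenever $-1\le l<n$;*

(ii) *$P_i-P_j=d(i,j)$;*

(iii) *$Q_i<Q_j$.*

**Proof.** First, we record some estimates for $n\ge1$. Since $1+2e_n\le(1-e_n)(1+4e_{n-1})\le\frac98$,

$$\xi_n-\xi_{n-1}\ge s_n\omega_n\xi_n+2e_n\xi_{n-1},\qquad\xi_n\le2\xi_{n-1}.\tag{3.3}$$

Also,

$$\tfrac12\le\kappa_n<1,\qquad s_n\omega_n<1-\kappa_n\le s_n\omega_n+e_n\le\frac{\omega_n}{\alpha_n},\tag{3.4}$$

and

$$\frac{w_n\xi_n}{w_{n-1}\xi_{n-1}}=(1-e_n)^2(1+4e_{n-1})\ge(1-2e_n)(1+4e_n)\ge1+e_n.$$

The last inequality proves the first assertion of the lemma. It also shows that $d(n,l)=w_n\xi_n(1-\xi_l/\xi_n)$ is nondecreasing in $n$.

Second, we claim that

$$s_j\omega_j\xi_j\le\kappa_i(\xi_j-\xi_{j-1}),\quad1\le j<i.\tag{3.5}$$

Indeed, $\omega_i\le\sqrt{\omega_i\omega_j}\le b\alpha_i\alpha_j/8$. Hence, by (3.3) and (3.4),

$$(1-\kappa_i)s_j\omega_j\xi_j\le\frac{\omega_i}{\alpha_i\alpha_j}\,2\omega_j\xi_{j-1}\le e_j\xi_{j-1}\le2\kappa_ie_j\xi_{j-1}.$$

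Adding $\kappa_is_j\omega_j\xi_j$ to both sides and using (3.3), we obtain (3.5). This is the step that requires the square in (3.2).

Now we define the sequences. If $(i,j)=(0,-1)$, take $Q_0=-1$ and $P_n=1$ for all $n\ge0$. Then (i)–(iii) are immediate. Assume from now on that $i\ge1$. Put

$$g=\begin{cases}s_j\omega_j\xi_j,&j\ge1,\\0,&j\le0,\end{cases}\qquad c=\xi_j-g\ge0,$$

and

$$\hat P_n=\begin{cases}0,&n<j,\\ \xi_n-c,&j\le n<i,\\ g+\kappa_i(\xi_i-\xi_j),&n\ge i,\end{cases}\qquad\hat Q_0=\begin{cases}0,&j\ge1,\\ \omega_0,&j\le0.\end{cases}$$

Set $\hat Q_{-1}=0$ and determine $\hat Q_n$, $n\ge1$, from (3.1). Let $P_n=w_{i-1}\hat P_n$ and $Q_n=w_{i-1}\hat Q_n$. Then $P_{-1}=Q_{-1}=0$ and $|Q_0|\le1$. Since $\hat P_j=g$, property (ii) holds.

Next, we verify (i). We have $P_i-P_{i-1}=d(i,j)-d(i-1,j)\ge0$, and the other increments of $\{P_n\}$ are clearly nonnegative. For the upper bound, we distinguish three cases.

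Suppose that $l<n<i$. By (3.5), each increment of $\hat P$ before the index $i$ is at most the corresponding increment of $\xi$. Since $w_{i-1}\le w_n$, we get $P_n-P_l\le d(n,l)$.

Suppose that $n=i$. If $j\le l<i$, then

$$\hat P_i-\hat P_l=\kappa_i(\xi_i-\xi_j)-(\xi_l-\xi_j)\le\kappa_i(\xi_i-\xi_l).$$

If $l<j$, then by (3.5), or because $g=0$ when $j=0$,

$$\hat P_i-\hat P_l=g+\kappa_i(\xi_i-\xi_j)\le\kappa_i(\xi_i-\xi_{j-1})\le\kappa_i(\xi_i-\xi_l).$$

In both situations, multiplication by $w_{i-1}$ gives $P_i-P_l\le d(i,l)$.

Suppose that $n>i$. Then $P_n-P_l=0$ if $l\ge i$, and $P_n-P_l\le d(i,l)\le d(n,l)$ if $l<i$. This proves (i).

Finally, we verify (iii). Let $j'=\max\{j,0\}$, so that $j'<i$. We have $\hat Q_{j'}=\omega_{j'}\xi_{j'}$. For $j\le0$ this is the definition. For $j\ge1$, (3.1) gives $\hat Q_n=0$ for $n<j$, and then $\hat Q_j=g/s_j$. Define

$$D_{j'}=0,\qquad s_nD_n=e_nc-b(1-e_n)D_{n-1},\quad n>j'.$$

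Then $(p_n,q_n)=(c,D_n)$ solves (3.1) for $n>j'$. We claim that

$$0\le D_n\le\frac{e_nc}{1-b},\quad n\ge j'.$$

Indeed, if this holds for $n-1$, then $0\le bD_{n-1}\le e_nc$ by (3.2). Thus $0\le s_nD_n\le e_nc$, and the claim follows because $s_n\ge1-b$.

By linearity, $\hat Q_n=\omega_n\xi_n-D_n$ for $j'\le n<i$. Since $\hat P_i=(\xi_i-c)-(1-\kappa_i)(\xi_i-\xi_j)$, relations (3.1) and (3.4) give

$$\hat Q_i=\omega_i\xi_i-D_i-\frac{1-\kappa_i}{s_i}(\xi_i-\xi_j)<\omega_i\xi_i-\omega_i(\xi_i-\xi_j)=\omega_i\xi_j.$$

If $j\ge0$, then $\omega_i\xi_j\le\omega_j\xi_j=\hat Q_j$. If $j=-1$, then $\omega_i\xi_j=0=\hat Q_{-1}$. Hence (iii) holds. □

We now assemble these sequences into a finite orbit.

**Proposition 3.3.** *Assume (3.2) and let $N\ge1$. For every sufficiently large $k$, there are a strict contraction $S:E_k\to E_k$ with $S0=0$ and points $z_0,\dots,z_N\in E_k$ with $\|z_0\|_k\le4$ such that, for $T=(1-b)^{-1}(S-bI)$ and $1\le n\le N$,*

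$$z_n=\alpha_n(1-e_n)Tz_{n-1}+(1-\alpha_n)Tz_n,\qquad\|z_n\|_k\ge\prod_{l=1}^n(1+e_l).\tag{3.6}$$

**Proof.** Index the coordinates of $\mathbb R^\nu$ by the pairs $-1\le j<i\le N$. For $-1\le n\le N$, let $p_n,q_n\in\mathbb R^\nu$ have as their $(i,j)$-coordinates the numbers $P_n,Q_n$ given by Lemma 3.2 for that pair. Put $z_n=p_n-(1-b)q_n$. Then $z_{-1}=p_{-1}=0$ and $\|z_0\|_\infty\le2$.

By (i), applied to every coordinate, and by (ii) and (iii), applied to the $(i,j)$-coordinate,

$$\|p_i-p_j\|_\infty\le d(i,j)<\|z_i-z_j\|_\infty,\quad-1\le j<i\le N.\tag{3.7}$$

Thus the points $z_n$ are distinct, and the map $z_n\mapsto p_n$ has a Lipschitz constant $L<1$ on this finite set. By Lemma 2.4, it extends to an $L$-Lipschitzian self-mapping $S$ of $(\mathbb R^\nu,\|\cdot\|_\infty)$.

Let $k\ge\nu$ be so large that $\nu^{1/k}\le2$ and $\nu^{1/k}L<1$. On $\mathbb R^\nu$ we have $\|\cdot\|_\infty\le\|\cdot\|_k\le\nu^{1/k}\|\cdot\|_\infty$. Hence $S$ is a strict contraction for $\|\cdot\|_k$, and $\|z_0\|_k\le4$. Identify $\mathbb R^\nu$ with a coordinate subspace of $E_k$, and extend $S$ by composing it with the coordinate projection.

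Since $Sz_n=p_n$, we have $Tz_n-z_n=q_n$. The equation in (3.6) is therefore equivalent to (3.1). The lower bound follows from (3.7) with $j=-1$ and Lemma 3.2. □

**Theorem 3.4.** *Let $\{\alpha_n\}$ and $\{h_n\}$ be sequences in $(0,1]$ such that (H) holds and*

$$\liminf_{n\to\infty}\frac{\alpha_n^2}{h_n}>0.$$

*Fix $\varepsilon>0$ and one of the schemes (1.1), (1.2). Then there are an admissible mapping $F=\delta I$ and a pseudocontractive mapping $T:X_0\to X_0$ with the following properties:*

(i) *$T$ is Lipschitzian with constant $1+\varepsilon$, and $\mathrm{Fix}(T)=\{0\}$;*

(ii) *$\|x_n\|\to\infty$ for every $x_0$ in a dense subset of $X_0$;*

(iii) *$\{x_n\}$ is unbounded for every $x_0$ in a dense $G_\delta$ subset of $X_0$.*

**Proof.** Write the scheme in the form (2.3). Choose $b$ with

$$0<b\le\frac1{2+K},\qquad\frac{1+b}{1-b}\le1+\varepsilon.$$

By the hypothesis and (2.4), $\inf_{n\ge1}\alpha_n^2/t_n>0$. Choose $\delta\in(0,1)$ such that $32\delta t_n\le b^2\alpha_n^2$ for all $n\ge1$. Put $e_n=\delta t_n$ for $n\ge1$ and $e_0=e_1$. Then (3.2) holds by (2.4).

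Since $\sum_nt_n=\infty$, the products $\Pi_n=\prod_{l=1}^n(1+e_l)$ increase to infinity. Choose positive integers $N_0<N_1<\cdots$ with $\Pi_{N_{m-1}}\ge4^m$ for $m\ge1$. Apply Proposition 3.3 with $N=N_m$, choosing dimensions $k_1<k_2<\cdots$. We obtain strict contractions $S_m$ of $E_{k_m}$ and orbits $z_0^{(m)},\dots,z_{N_m}^{(m)}$.

Define $S:X_0\to X_0$ blockwise. On $E_{k_m}$, let it be $x\mapsto2^{-m}S_m(2^mx)$, and on the remaining blocks let it be zero. Each of these maps is a strict contraction that fixes $0$. Hence $S$ is nonexpansive and $\mathrm{Fix}(S)=\{0\}$. Put $T=(1-b)^{-1}(S-bI)$. Then $I-T=(1-b)^{-1}(I-S)$ is accretive, and (i) follows.

Let $\bar z$ have the block $2^{-m}z_0^{(m)}$ in $E_{k_m}$ for each $m$, and zero blocks elsewhere. Since $\|z_0^{(m)}\|_{k_m}\le4$, we have $\bar z\in X_0$. The points $z_0$ that agree with $\bar z$ in all but finitely many blocks form a dense set.

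Start (2.3) from such a point. The recursion acts blockwise, and each implicit equation has only one solution. Therefore, for every large $m$, the $k_m$-th block of $z_n$ is $2^{-m}z_n^{(m)}$ for all $n\le N_m$. Consequently,

$$\|z_n\|\ge2^{-m}\Pi_n\ge2^m,\quad N_{m-1}<n\le N_m.$$

So $\|z_n\|\to\infty$, which proves (ii) for (1.1). For (1.2), we have $\|x_n\|\ge\|z_n\|$ by (2.2), and $x_0\mapsto z_0$ is a homeomorphism. Thus (ii) holds in this case too.

Finally, each $x_n$ is a continuous function of $x_0$. The set of starting points with unbounded orbits is $\bigcap_m\bigcup_n\{x_0:\|x_n\|>m\}$. It is a $G_\delta$ set, and it is dense by (ii). □

**Remark 3.5.** If also $\alpha_n\to0$, the example satisfies every hypothesis of [4, Theorems 4.7 and 4.8], with $\lambda_n=h_n$ and $\mu_n=1$, except that the Lipschitz constant $1$ of $T$ is replaced by $1+\varepsilon$. One such choice is $\alpha_n=(n+1)^{-1/2}$ and $h_n=(n+1)^{-1}$. The failure is caused by the explicit evaluation of $T$. Indeed, if $Tz_{n-1}$ is replaced by $z_{n-1}$ in (2.3), then (2.2) gives $\|z_n\|\le(1-e_n)\|z_{n-1}\|$, and the iterates converge to $0$.

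**Remark 3.6.** Bravo and Cominetti [2] used one coordinate for each pair of iterates, followed by extension in the maximum norm, to prove sharpness of rates for the Krasnosel'skiĭ–Mann iteration. Proposition 3.3 follows that idea. The orbits in [2] are bounded. The growth here comes from the term $bq_{n-1}$ in (3.1), which lets a coordinate reach a new maximum at step $i$ although $Q_i<0$.

## 4. CONVERGENCE OF THE MODIFIED HYBRID STEEPEST-DESCENT METHOD

We now show that the order $\alpha_n^2$ in Theorem 3.4 is sharp. The main point is that $\|z_n-Tz_n\|=o(t_n)$ as soon as $\alpha_n^2=o(t_n)$. To obtain this, we estimate the residual from about $1/t_n$ consecutive steps.

**Proposition 4.1.** *Let $X$ be a real smooth Banach space, let $A:X\to X$ be accretive, and let $N\ge2$. Suppose that $z_0,\dots,z_N\in X$ and $r_1,\dots,r_N\ge r>0$ satisfy*

$$\|z_k-z_{k-1}+r_kAz_k\|\le E,\qquad\|z_k-z_0\|\le D,\quad1\le k\le N.$$

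*Then*

$$\|Az_N\|\le\frac{8D+5NE}{r\sqrt N}.$$

**Proof.** Put $\beta=N^{-1/2}$. For $0\le j\le i\le N$ with $j\le N-1$, let $\ell(i,j)=2N-1-i-j$ and

$$U(i,j)=\|z_i-z_j\|+E\,\ell(i,j),$$

$$W(i,j)=1-(\cosh\beta)^{-\ell(i,j)}\exp\Big(-\frac\beta r\sum_{k=j+1}^ir_k\Big).$$

We claim that

$$U(i,j)\le(8D+4NE)\,W(i,j).\tag{4.1}$$

First, suppose that $i=j$ or $j=0$, and write $\ell=\ell(i,j)\in[0,2N]$. Since $\cosh\beta\ge1+1/(2N)$,

$$W(i,j)\ge1-\Big(1+\frac\ell{2N}\Big)^{-1}\ge\frac\ell{4N}.$$

If $i=j$, then $U(i,j)=E\ell$. If $j=0$, then $\ell\ge N-1\ge N/2$, so $U(i,j)\le(2D/N+E)\ell$. In both cases (4.1) holds.

Next, let $1\le j<i$ and $\theta=r_j/(r_i+r_j)$. Put $\eta_k=z_k-z_{k-1}+r_kAz_k$. Then

$$z_i-z_j+\frac{r_ir_j}{r_i+r_j}(Az_i-Az_j)=\theta(z_{i-1}-z_j+\eta_i)+(1-\theta)(z_i-z_{j-1}-\eta_j).$$

By (2.1), and because $\ell$ increases by one when either index is lowered,

$$U(i,j)\le\theta U(i-1,j)+(1-\theta)U(i,j-1).\tag{4.2}$$

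The interval $[-\beta r_j/r,\beta r_i/r]$ contains $[-\beta,\beta]$. Comparing at $0$ the chords of the exponential function over these two intervals, we get

$$\theta e^{\beta r_i/r}+(1-\theta)e^{-\beta r_j/r}\ge\cosh\beta.$$

This is equivalent to

$$\theta W(i-1,j)+(1-\theta)W(i,j-1)\le W(i,j).\tag{4.3}$$

Now (4.1) follows from (4.2) and (4.3) by induction on $i+j$.

Finally, $\ell(N,N-1)=0$ and $W(N,N-1)\le\beta r_N/r$. Hence

$$\|Az_N\|\le\frac{\|z_N-z_{N-1}\|+E}{r_N}\le\frac{8D+4NE}{r\sqrt N}+\frac Er\le\frac{8D+5NE}{r\sqrt N}.\qquad\square$$

**Remark 4.2.** Inequality (4.2) is the two-index inequality of nonlinear semigroup theory; see Kobayashi [10]. Bounds of order $N^{-1/2}$ were derived from two-index recursions for the Krasnosel'skiĭ–Mann iteration in [1, 6], and with errors in [3]. Proposition 4.1 is an estimate of the same kind for resolvents. Rates for viscosity resolvent schemes with errors are given in [9], under summability conditions on the variation of the parameters. Here only a lower bound on $r_k$ is available.

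**Theorem 4.3.** *Let $X$ be a real reflexive and strictly convex Banach space whose norm is uniformly Gâteaux differentiable. Let $T:X\to X$ be continuous and pseudocontractive with $C=\mathrm{Fix}(T)\ne\emptyset$, and let $F$ be admissible. Let $\{\alpha_n\}$ and $\{h_n\}$ be sequences in $(0,1]$ such that (H) holds and*

$$\lim_{n\to\infty}\frac{\alpha_n^2}{h_n}=0.$$

*Then, for every $x_0\in X$, the sequence $\{x_n\}$ defined by (1.1) or by (1.2) converges strongly to the solution $u^*$ of $\mathrm{VI}^*(F,C)$.*

**Proof.** We use the form (2.3), with $A$ and $r_n$ as in (2.5). By (2.4), $\alpha_n^2/t_n\to0$. Hence $\alpha_n\to0$ and $r_n\sqrt{t_n}\to\infty$. Put

$$a_n=\|z_n-u^*\|,\qquad V_n=\frac{\|Az_n\|}{t_n},\qquad B_n=1+\max_{0\le k<n}V_k.$$

The constants $M_1,M_2,M_3$ below do not depend on $n$ or $k$.

First, we bound the orbit in terms of $B_n$. By (2.2), Lemma 2.1, and (2.4),

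$$\begin{aligned}a_k\le\|\zeta_k-u^*\|&\le(1-\tau t_k)(a_{k-1}+\|Az_{k-1}\|)+t_k\|F(u^*)\|\\&\le(1-\tau t_k)a_{k-1}+t_k\big((1+K)V_{k-1}+\|F(u^*)\|\big).\end{aligned}$$

By induction on $k$,

$$a_k\le\max\Big\{a_0,\frac{(1+K)B_n+\|F(u^*)\|}{\tau}\Big\}\le M_1B_n,\quad0\le k\le n.\tag{4.4}$$

We also have $\|F(Tz_{k-1})\|\le\|F(u^*)\|+2a_{k-1}+2V_{k-1}$. Hence (2.5) gives

$$\|z_k-z_{k-1}+r_kAz_k\|=\|Az_{k-1}+t_kF(Tz_{k-1})\|\le M_2t_kB_n,\quad1\le k\le n.\tag{4.5}$$

Second, we claim that $\{B_n\}$ is bounded and $V_n\to0$. Indeed, let

$$N_n=\max\Big\{2,\Big\lfloor\frac1{2Kt_n}\Big\rfloor\Big\},\qquad\text{so that}\quad\frac1{4K}\le N_nt_n\le2.$$

Since $1/t_n\le1/t_0+Kn$, we have $n-N_n\to\infty$. For large $n$,

$$t_k\le(1+K)t_n,\quad n-N_n<k\le n.$$

When $N_n=2$, this follows from (2.4). Otherwise it follows from $1/t_k\ge1/t_n-KN_n\ge1/(2t_n)$. Put

$$\gamma_n=\min_{n-N_n<k\le n}r_k\sqrt{t_k}.$$

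Then $\gamma_n\to\infty$. By (4.4) and (4.5), Proposition 4.1 applies to $z_{n-N_n},\dots,z_n$ with

$$r=\frac{\gamma_n}{\sqrt{(1+K)t_n}},\qquad D=2M_1B_n,\qquad E=(1+K)M_2t_nB_n.$$

Here $N_nE\le2(1+K)M_2B_n$ and $r\sqrt{N_n}\ge\gamma_n/\big(t_n\sqrt{4K(1+K)}\big)$. Therefore

$$V_n\le\frac{M_3}{\gamma_n}B_n\quad\text{for all large }n.\tag{4.6}$$

Eventually $M_3/\gamma_n\le\frac12$, and then

$$B_{n+1}=\max\{B_n,1+V_n\}\le\max\{B_n,2\}.$$

Thus $\{B_n\}$ is bounded, and (4.6) gives $V_n\to0$. By (4.4), $\{z_n\}$ is bounded.

Finally, we show that $z_n\to u^*$. Put

$$c_n=(1+K)V_{n-1}a_n+\langle F(u^*),J(u^*-z_n)\rangle.$$

Since $\|z_n-Tz_n\|=t_nV_n\to0$, Lemma 2.2 gives $\limsup c_n\le0$. By (2.2) and Lemma 2.1,

$$\begin{aligned}a_n^2&\le\langle\zeta_n-u^*,J(z_n-u^*)\rangle\\&\le(1-\tau t_n)(a_{n-1}+\|Az_{n-1}\|)a_n+t_n\langle F(u^*),J(u^*-z_n)\rangle\\&\le\tfrac12(1-\tau t_n)a_{n-1}^2+\tfrac12a_n^2+t_nc_n.\end{aligned}$$

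Hence $a_n^2\le(1-\tau t_n)a_{n-1}^2+2t_nc_n$, and Lemma 2.3 yields $z_n\to u^*$. Since $Az_n\to0$ and $t_n\to0$, we also have $\zeta_n\to u^*$. This covers both schemes. □

Theorems 3.4 and 4.3 together give the following characterization.

**Corollary 4.4.** *Let $\{\alpha_n\}$ and $\{h_n\}$ be sequences in $(0,1]$ such that (H) holds and $\rho=\lim\alpha_n^2/h_n$ exists in $[0,\infty]$. For either scheme (1.1), (1.2), the following are equivalent:*

(i) *the scheme converges strongly to the solution of $\mathrm{VI}^*(F,C)$ for all $X,T,F,x_0$ as in Theorem 4.3;*

(ii) *its iterates are bounded for all such $X,T,F,x_0$;*

(iii) *$\rho=0$.*

*For $\alpha_n=(n+1)^{-a}$ and $h_n=(n+1)^{-\sigma}$, with $a>0$ and $0<\sigma\le1$, these statements hold if and only if $\sigma<2a$.*

**Remark 4.5.** The two theorems do not cover sequences with $\liminf\alpha_n^2/h_n=0<\limsup\alpha_n^2/h_n$. We also do not claim that (H) is necessary.

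## 5. MODIFIED HYBRID STEEPEST-DESCENT METHOD IN $L^p$ SPACES

The blocks of $X_0$ are $\ell^p$ spaces with unbounded exponents. We show that no single exponent $1<p<\infty$ can produce the divergence of Section 3 under (1.3).

**Proposition 5.1.** *Let $1<p<\infty$. There is $M_p\ge1$ with the following property. If $X$ is a real $L^p$ space, $x,v\in X$, and $\langle v,J(x)\rangle\ge0$, then*

$$\|x-v\|\le\|x+rv\|,\quad\forall r\ge M_p.$$

**Proof.** For real $s,t$, put

$$\Delta(s,t)=|s+t|^p-|s|^p-p|s|^{p-1}\operatorname{sgn}(s)\,t.$$

This function is convex in $t$, vanishes at $t=0$, and is positive for $t\ne0$. The quotient $\Delta(1,-t)/\Delta(1,t)$ is continuous for $t\ne0$ and tends to $1$ as $t\to0$ and as $|t|\to\infty$. It is therefore bounded by some $M_p\ge1$. By homogeneity and convexity, for all $s,t$ and $r\ge M_p$,

$$\Delta(s,-t)\le M_p\Delta(s,t)\le\Delta(s,rt).$$

The hypothesis implies that $\int|x|^{p-1}\operatorname{sgn}(x)\,v\ge0$. Hence

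$$\|x-v\|^p\le\|x\|^p+\int\Delta(x,-v)\le\|x\|^p+\int\Delta(x,rv)\le\|x+rv\|^p.\qquad\square$$

**Theorem 5.2.** *Let $X$ be a real $L^p$ space, $1<p<\infty$. Let $T:X\to X$ be continuous and pseudocontractive with $C=\mathrm{Fix}(T)\ne\emptyset$, and let $F$ be admissible. If (1.3) holds, then both (1.1) and (1.2) converge strongly to the solution $u^*$ of $\mathrm{VI}^*(F,C)$ for every $x_0\in X$.*

**Proof.** We use the form (2.3). Since $r_n\to\infty$, Proposition 5.1 applies for large $n$ with $x=z_n-u^*$, $v=Az_n$, and $r=r_n$. It gives

$$\|Tz_n-u^*\|\le\|\zeta_n-u^*\|.\tag{5.1}$$

Put $a_n=\|\zeta_n-u^*\|$. By (5.1) and Lemma 2.1, for large $n$,

$$a_n\le(1-\tau t_n)a_{n-1}+t_n\|F(u^*)\|.$$

Thus $\{\zeta_n\}$, $\{z_n\}$, and $\{Tz_n\}$ are bounded. It follows that

$$\|z_n-Tz_n\|=\alpha_n\|\zeta_n-Tz_n\|\to0,\qquad\|\zeta_n-z_{n-1}\|\to0.$$

Since $J$ is uniformly continuous on bounded sets, Lemma 2.2 shows that $c_n=\langle F(u^*),J(u^*-\zeta_n)\rangle$ satisfies $\limsup c_n\le0$. Using (5.1) and Lemma 2.1 again, we obtain for large $n$

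$$a_n^2=\langle\zeta_n-u^*,J(\zeta_n-u^*)\rangle\le(1-\tau t_n)a_{n-1}a_n+t_nc_n.$$

Hence $a_n^2\le(1-\tau t_n)a_{n-1}^2+2t_nc_n$. By Lemma 2.3, $\zeta_n\to u^*$, and by (2.2), $z_n\to u^*$. □

**Remark 5.3.** Without the term in $F$, the passage from $Tz_{n-1}$ to $Tz_n$ is a proximal step with relaxation factor $1/(1-\alpha_n)$. For $p=2$, inequality (5.1) is the known stability of such steps when the factor is at most $2$; see Eckstein and Bertsekas [8]. In the variables $z_n$, the same step is the $\theta$-method for $z'+Az=0$, with $\theta=1-\alpha_n$ and time step $1/\alpha_n$. It is classical that a single step of this method need not be contractive in an arbitrary norm; see Spijker [13]. Theorems 3.4 and 4.3 identify, under (H), the order of the descent step needed to offset the accumulated expansion. We have not determined the corresponding order for the class of all uniformly smooth spaces.
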